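# When Stochastic Memoryless BFGS Meets Its Worst Case: Tight Complexity Bounds for Over-Parameterized Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

SMBFGS combines a damped memoryless BFGS direction with a stochastic nonmonotone line search. We determine its worst-case complexity on interpolating finite sums of $L$-smooth losses with Polyak-Łojasiewicz constant $\mu$ and strong growth constant $\rho\ge2$. The setting is one sampled loss per iteration, a fixed Armijo constant, large $L$, and $L^{-N}\le\mu\le1$ for any fixed $N$. Let $r=\min\{\rho,L/\mu,\mu^{-2}\}$. The largest step-size cap that guarantees convergence in expectation is $\Theta(1/(rL^7))$. With the best parameters for the class, the complexity is $\Theta(rL^9\mu^{-1}\log(1/\varepsilon))$. For $\mu=1$ and $\rho=2$, this is the ninth power of the condition number, whereas SGD needs only the first power. The lower bound uses nonconvex instances in unrestricted dimension, chosen after the cap and the number of iterations.

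## 1 Introduction

Training a model on $M$ examples leads to the problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1M\sum_{i=1}^M f_i(x).\tag{1}$$

In the over-parameterized regime, the nonnegative losses $f_i$ often have a common zero. Suppose that they are $L$-smooth, that $F$ satisfies the Polyak-Łojasiewicz (PŁ) condition with constant $\mu$, and that strong growth holds with constant $\rho$. SGD then reaches relative accuracy $\varepsilon$ in $O(\rho\kappa\log(1/\varepsilon))$ iterations, where $\kappa=L/\mu$ (Vaswani et al., 2019).

Stochastic quasi-Newton methods try to do better with the update

$$x_{k+1}=x_k+\eta_kd_k,\qquad d_k=-H_kg_k,\tag{2}$$

where $g_k$ is a sampled gradient. SMBFGS (Anonymous, 2027) builds $H_k$ from one damped secant pair and selects $\eta_k\le\eta_{\max}$ by a nonmonotone line search. Its linear convergence proof needs a covariance assumption and a parameter condition that forces $\kappa<4$ (Remark 4.1).

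How far can this guarantee be improved? Bounds on the eigenvalues of $H_k$ give the complexity $O(\rho L^9\mu^{-1}\log(1/\varepsilon))$ for a small constant step. That estimate looks very pessimistic. It treats every iteration as if the gradient lay along the bottom eigenvector of $H_k$ and the noise along the top one, although $H_k$ is generated by the method's own steps. We show that such behavior can persist, and we identify when the estimate is tight.

Write $r=\min\{\rho,\kappa,\mu^{-2}\}$ and fix the Armijo constant. Our contributions are the following.

- For $\mu\le1\le L$, we prove the upper bound $O(rL^9\mu^{-1}\log(1/\varepsilon))$. It needs no covariance assumption and no restriction on the nonmonotone memory. A two-step argument removes the factor $\rho$ entirely when $\mu=1$.
- For large $L$, $L^{-N}\le\mu\le1$, $\rho\ge2$ and one sample per iteration, we prove a matching lower bound for every choice of the remaining parameters.
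- In the same range, we locate the stability threshold at $\eta_{\max}=\Theta(1/(rL^7))$. Just above it, the worst-case expected loss grows exponentially although the line search accepts every first trial.

Section 2 discusses earlier work. Section 3 recalls the method and outlines the construction. Section 4 states the results, Section 5 concludes, and Appendix A contains the proofs.

## 2 Related works

The relevant literature falls into three groups.

- **Spectral analyses.** Wang et al. (2017) analyzed stochastic damped L-BFGS through bounds of the form $\lambda_1I\preceq H_k\preceq\lambda_dI$. Under strong growth, Meng et al. (2020, Theorem 4) obtained the complexity $O(\rho\kappa(\lambda_d/\lambda_1)^2\log(1/\varepsilon))$ and noted that it extends to PŁ functions. For one damped pair and an identity initial matrix, Lotfi et al. (2020, Lemma 1) give $\lambda_1=\Omega(L^{-2})$ and $\lambda_d=O(L^2)$. Together these yield the bound quoted above, which is the best earlier bound we know for this setting.
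- **Stochastic line searches.** Galli et al. (2023) introduced the nonmonotone rule used by SMBFGS, together with its Polyak initialization and resetting technique. Lapucci & Pucci (2025) treated general directions under a covariance condition. The analysis of Anonymous (2027) builds on both.
- **Counterexamples for BFGS.** Dai (2002), Mascarenhas (2014) and Diao (2026) prescribe a deterministic nonconvergent orbit and then interpolate an objective through it. Mascarenhas uses Whitney extension for this purpose. Asl & Overton (2021) show that scaled memoryless BFGS can fail on a nonsmooth convex function. These examples do not give complexity bounds for smooth PŁ problems.

We borrow the prescribe-and-interpolate approach and apply it to a tree of random trajectories. Introducing new orthogonal coordinates goes back to Nemirovski & Yudin (1983), and rare large gradients appear in the lower bounds of Arjevani et al. (2023). We know of no earlier lower bound matching the spectral analysis of this method.

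## 3 Methods

### 3.1 Preliminaries on SMBFGS

At iteration $k$, the method samples a component $f_{B_k}$ and computes $g_k=\nabla f_{B_k}(x_k)$. It starts from $H_0=I$. For $k\ge1$, it forms

$$s=x_k-x_{k-1},\qquad y=\nabla f_{B_{k-1}}(x_k)-\nabla f_{B_{k-1}}(x_{k-1}).$$

Powell damping replaces $y$ by $\bar y=\theta y+(1-\theta)s$. Here $\theta=1$ if $s^\top y\ge\|s\|^2/4$, and $\theta=0.75\|s\|^2/(\|s\|^2-s^\top y)$ otherwise. The matrix in (2) is

$$H=V^\top V+\frac{ss^\top}{s^\top\bar y},\qquad V=I-\frac{\bar ys^\top}{s^\top\bar y}.\tag{3}$$

The step size is

$$\eta_k=\delta^{i_k}\min\Big\{\frac{f_{B_k}(x_k)}{c_p\|g_k\|^2},\eta_{\max}\Big\},$$

where $i_{-1}=0$ and $i_k$ is the least integer not below $\max\{i_{k-1}-1,0\}$ for which

$$f_{B_k}(x_k+\eta_kd_k)\le C_k+c\eta_kg_k^\top d_k.\tag{4}$$

The parameters satisfy $c,c_p,\delta\in(0,1)$. The reference $C_k$ is the larger of $f_{B_k}(x_k)$ and a running average with memory parameter $\xi\in[0,1]$. We use only the inequality $C_k\ge f_{B_k}(x_k)$. If $g_k=0$, we set $x_{k+1}=x_k$ and $H_{k+1}=I$.

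### 3.2 The hard instances

We describe the construction informally. The finite sum consists of many copies of one loss $f_0$ and two rare losses $f_+$ and $f_-$.

Under $f_0$, each step is almost orthogonal to the gradient $u$, while the gradient difference is almost parallel to $u$. This keeps $u^\top Hu$ of order $\|u\|^2/L^2$ and $\|H\|$ of order $L^2$. When a rare loss is sampled, $H$ amplifies its gradient into a long step. That step enters a new coordinate, along which $f_0$ rises.

The slow state can be restored one iteration later. Above the threshold, the rare increases outweigh all the intervening progress.

## 4 Convergence analysis

### 4.1 Basic assumptions

One component is drawn uniformly and independently at each iteration. Let $\mathcal P(L,\mu,\rho)$ be the class of problems (1), for any $d$ and $M$, that satisfy the following conditions.

**Assumption 4.1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

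**Assumption 4.2 (Interpolation).** The $f_i$ are nonnegative and have a common zero.

**Assumption 4.3 (Strong growth).** $\frac1M\sum_i\|\nabla f_i(x)\|^2\le\rho\|\nabla F(x)\|^2$ for all $x$.

**Assumption 4.4 (PŁ condition).** $\|\nabla F(x)\|^2\ge2\mu F(x)$ for all $x$.

For given algorithm parameters, define

$$W_k:=\sup\frac{\mathbb E[F(x_k)]}{F(x_0)},\qquad r:=\min\{\rho,\kappa,\mu^{-2}\}.$$

The supremum is over $\mathcal P(L,\mu,\rho)$ and all $x_0$ with $F(x_0)>0$.

### 4.2 Convergence properties

The first theorem gives a safe range for the cap.

**Theorem 4.1 (Upper bound).** *Let $0<\mu\le1\le L$, $\rho\ge1$, and $\eta_{\max}\le(1-c)/(10240\,rL^7)$. Then, for all $c_p,\delta,\xi$ and $k$,*

$$W_k\le2\Big(1-\frac{\eta_{\max}\mu}{5L^2}\Big)^k.$$

The second theorem shows that both the range and the resulting rate are optimal up to constants.

**Theorem 4.2 (Lower bound).** *Fix $c\in(0,1)$ and $N\ge1$. There is $C=C(c,N)$ such that the following statements hold whenever $L\ge C$, $L^{-N}\le\mu\le1$ and $\rho\ge2$, for all $c_p,\delta,\xi$.*

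1. *For every $\eta_{\max}>0$ and every $k$, $\;W_k\ge\frac12\exp\big(-C\mu k/(rL^9)\big)$.*
2. *If $\eta_{\max}\ge C/(rL^7)$, then $W_k$ tends to infinity at least exponentially fast.*

**Corollary 4.1 (Tight complexity).** *In the setting of Theorem 4.2, let $0<\varepsilon\le1/4$. The least $k$ for which some choice of $(\eta_{\max},c_p,\delta,\xi)$ gives $W_k\le\varepsilon$ is*

$$\Theta\Big(\frac{rL^9}{\mu}\log\frac1\varepsilon\Big),$$

*with constants depending only on $c$ and $N$.*

The corollary follows directly from the two theorems. Within this range, the spectral bound is tight when $\rho\le\min\{\kappa,\mu^{-2}\}$, and otherwise it is too large by the factor $\rho/r$. For $\mu=1$, the complexity is $\Theta(\kappa^9\log(1/\varepsilon))$ for every $\rho\ge2$. The constants $L$ and $\mu$ enter separately because the identity matrix in (3) and the damping threshold fix a scale.

**Remark 4.1.** In the notation of Anonymous (2027), the proof of Theorem 4.1 there requires $1/\tilde\eta+A-2\sigma\mu<1/\eta_{\max}$, where $\tilde\eta\le\eta_{\max}$ and $A=L_{\max}c_1^2/(2cc_2)$. Since $\sigma\le c_2\le c_1$, this forces $L_{\max}/\mu<4$. Our class drops this condition and the covariance assumption. The assumption of gradient-related directions holds automatically by Lemma A.1.

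## 5 Conclusion

For large $L$, $L^{-N}\le\mu\le1$ and $\rho\ge2$, we determined the stability threshold and the tuned complexity of single-sample SMBFGS up to constants. A better guarantee therefore requires a different method or stronger assumptions.

The hard instances are finely tuned, their dimension can be exponential in the horizon, and the constants are large. They do not predict typical behavior on neural networks. The corresponding questions for convex losses and for fixed dimension are not settled here.

## References

Anonymous. When stochastic memoryless BFGS meets non-monotone line search: A way for efficient over-parameterized learning. Submitted to ICLR, 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

A. Asl and M. Overton. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. *IMA Journal of Numerical Analysis*, 41, 2021.

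D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. arXiv:1706.02235, 2017.

Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM Journal on Optimization*, 13, 2002.

R. Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

L. Galli, H. Rauhut, and M. Schmidt. Don't be so monotone: Relaxing stochastic line search in over-parameterized models. *NeurIPS*, 2023.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

M. Lapucci and D. Pucci. Convergence conditions for stochastic line search based optimization of over-parametrized models. *Optimization*, 2025.

E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geometric and Functional Analysis*, 19, 2009.

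S. Lotfi, T. Bonniot de Ruisselet, D. Orban, and A. Lodi. Stochastic damped L-BFGS with controlled norm of the Hessian approximation. arXiv:2012.05783, 2020.

W. Mascarenhas. The divergence of the BFGS and Gauss Newton methods. *Mathematical Programming*, 147, 2014.

S. Y. Meng, S. Vaswani, I. Laradji, M. Schmidt, and S. Lacoste-Julien. Fast and furious convergence: Stochastic second order methods under interpolation. *AISTATS*, 2020.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

X. Wang, S. Ma, D. Goldfarb, and W. Liu. Stochastic quasi-Newton methods for nonconvex stochastic optimization. *SIAM Journal on Optimization*, 27, 2017.

J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

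## A Appendix

Throughout, $\eta=\eta_{\max}$. For a damped pair, put $n=s/\|s\|$ and $P=I-nn^\top$. Write $\bar y=\gamma\|s\|(n+t)$, where $t\perp n$ and $\gamma\ge1/4$. Expanding (3) gives

$$Vv=Pv-(n^\top v)t,\qquad Hv=Vv+n\big[(\|t\|^2+\gamma^{-1})n^\top v-t^\top v\big],\tag{5}$$

$$v^\top Hv=\|Vv\|^2+\frac{(n^\top v)^2}{\gamma},\qquad H^{-1}=P+\frac{\bar y\bar y^\top}{s^\top\bar y}.\tag{6}$$

### A.1 Proof of the upper bound

Lemma A.1 records the standard spectral bounds and shows that a small cap makes the step size constant.

**Lemma A.1 (Constant steps).** *Under Assumptions 4.1 and 4.2 with $L\ge1$, we have $\|n+t\|\le4L$ and $(5L^2)^{-1}I\preceq H_k\preceq20L^2I$. If $\eta\le(1-c)/(10L^3)$, then $x_{k+1}=x_k-\eta H_kg_k$ for every $k$.*

*Proof.* Since $\|\bar y\|\le L\|s\|$ and $\gamma\ge1/4$, we have $\|V\|\le\sqrt{1+\|t\|^2}=\|n+t\|\le4L$. Both spectral bounds now follow from (6).

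Nonnegativity and smoothness give $\|\nabla f_i\|^2\le2Lf_i$, so the Polyak candidate is at least $1/(2L)\ge\eta$. Moreover, $\|d_k\|^2\le20L^2g_k^\top H_kg_k$. By the descent lemma, the step $\eta$ satisfies (4) when $10L^3\eta\le1-c$. Hence $i_k=0$ by induction. □

*Proof of Theorem 4.1.* Let $u_k=\nabla F(x_k)$ and $D_k=u_k^\top H_ku_k$, so that $D_k\ge\|u_k\|^2/(5L^2)$. The matrix $H_k$ does not depend on the current sample. Therefore

$$\mathbb EF(x_{k+1})\le\mathbb EF(x_k)-\eta\,\mathbb ED_k+\tfrac12L\eta^2\,\mathbb E\|d_k\|^2.\tag{7}$$

First suppose $r=\min\{\rho,\kappa\}$. Strong growth holds with constant $r$, because $\frac1M\sum_i\|\nabla f_i\|^2\le2LF\le\kappa\|\nabla F\|^2$. The last term of (7) is thus at most $200\eta^2L^5r\,\mathbb E\|u_k\|^2\le\eta\,\mathbb E\|u_k\|^2/(10L^2)$. The PŁ condition gives the claim.

Now suppose $r=\mu^{-2}$, so that $\eta\le1/(10240L^5\kappa^2)$. The PŁ condition implies $\|\nabla F(x)\|\ge\mu\operatorname{dist}(x,\arg\min F)$ (Karimi et al., 2016, Appendix A). All component gradients vanish on $\arg\min F$, so $\|g_k\|\le\kappa\|u_k\|$. We claim that every realization satisfies

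$$\|d_k\|^2\le5120L^4\kappa^2(D_k+D_{k+1}).\tag{8}$$

Assume $d_k\ne0$ and let $n=d_k/\|d_k\|$. We distinguish two cases.

If $|n^\top u_k|\ge\|u_k\|/(16L)$, the Cauchy–Schwarz inequality gives

$$\frac{\|d_k\|^2\|u_k\|^2}{256L^2}\le(u_k^\top H_kg_k)^2\le D_k\cdot20L^2\kappa^2\|u_k\|^2,$$

which implies (8).

Otherwise, use $\|u_{k+1}-u_k\|\le20\eta L^3\kappa\|u_k\|\le\|u_k\|/(32L)$. The next matrix $V$ then satisfies

$$\|Vu_{k+1}\|\ge\|u_{k+1}\|-4L|n^\top u_{k+1}|\ge\big(\tfrac{31}{32}-\tfrac38\big)\|u_k\|.$$

Thus $D_{k+1}\ge\|u_k\|^2/4$, and (8) follows from $\|d_k\|\le20L^2\kappa\|u_k\|$.

Define $\Psi_k=F(x_k)-\eta D_k/4$. Since $D_k\le40L^3F(x_k)$, we have $F(x_k)/2\le\Psi_k\le F(x_k)$. Inserting (8) into (7) yields

$$\mathbb E\Psi_{k+1}\le\mathbb E\Psi_k-\tfrac\eta2\,\mathbb ED_k\le\Big(1-\frac{\eta\mu}{5L^2}\Big)\mathbb E\Psi_k.\qquad□$$

### A.2 A tree of trajectories

Proposition A.1 supplies both the slow and the unstable instances. Its proof occupies this subsection and the next.

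**Proposition A.1 (Hard instances).** *Fix $c\in(0,1)$ and $N'\ge7$. There are constants $\ell_0,C_1\ge1$ with the following property. Suppose that*

$$\ell\ge\ell_0,\quad0<\mu\le1,\quad1\le R\le\min\{\ell/\mu,\mu^{-2}\},\quad\ell^{-N'}/\mu\le\eta\le1/(R\ell^7).$$

*For every $T$, some problem in $\mathcal P(C_1\ell,\mu,\max\{2,R\})$ satisfies*

$$\mathbb EF(x_T)\ge\tfrac12e^{-C_1\eta\mu T/\ell^2}F(x_0)>0.$$

*If $\eta=1/(R\ell^7)$, some problem in this class satisfies $\mathbb EF(x_T)\ge\frac12e^{\eta\mu T/\ell^2}F(x_0)>0$.*

**Parameters.** Put $\sigma=-1$ for the first claim and $\sigma=1$ for the second. Fix an even integer $J\ge N'+3$ and let $\ell_j=10^{-4j}\ell$. Let $\lambda=C_0\mu$, where $C_0\ge1$ is an absolute constant determined in Section A.3. For a sufficiently small $\epsilon_0=\epsilon_0(J)>0$, set

$$M=\Big\lceil\frac{2\max\{\ell^2,R\}}{\epsilon_0}\Big\rceil,\quad p=\frac2M,\quad\Gamma=\epsilon_0\sqrt{R\max\{\ell^2,R\}},\quad G=\Gamma\lambda,\quad h=\frac{\eta\lambda}{\ell^2}.$$

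At depth $k$ we use the scales

$$\beta=e^{4\sigma hk},\qquad\nu=\lambda\beta,\qquad K=\eta\ell^2\Gamma\nu.$$

Asymptotic notation refers to $\ell\to\infty$. It is uniform in $\mu,R,\eta,k,T$, and its constants may depend on $J$ and $\epsilon_0$. An expression such as $1\pm0.01$ denotes a number in that interval, and $\operatorname{sgn}0=1$. The hypotheses give

$$\begin{gathered}p\ell^2\le\epsilon_0,\quad\frac{\epsilon_0^2}{2\ell}\le p\Gamma\le\epsilon_0^2,\quad\frac{\epsilon_0^3R}2\le p\Gamma^2\le\epsilon_0^3R,\quad\epsilon_0\ell\le\Gamma\le R\ell,\\ G\le C_0\epsilon_0\ell\le\ell_J/9,\qquad K\le\nu\ell^{-4},\qquad h/p=O(\ell^{-7}).\end{gathered}\tag{9}$$

Lemma A.2 lets us choose the next direction by choosing the gradient difference.

**Lemma A.2 (Steering).** *Given $s\ne0$, $u$ and $m$, put $w=u-Pm$ and $q=u^\top(m-s)-\|Pm\|^2$. Suppose $0<q\le4(n^\top u)^2$, and let $y=(s^\top u/q)w$. Then the pair $(s,y)$ is undamped, $H(u+y)=m$, and $t=Pw/(n^\top u)$.*

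*Proof.* We have $s^\top w=s^\top u$ and $w^\top(m-s)=q$. Hence $s^\top y/\|s\|^2=(n^\top u)^2/q\ge1/4$, and (6) gives $H^{-1}=P+ww^\top/q$. Therefore $H^{-1}(m-s)=u$ and $H^{-1}s=y$. The formula for $t$ follows from $y\parallel w$. □

**Nodes.** A node is a finite word over $\{0,+,-\}$, recording the sampled losses. The letters have probabilities $1-p$, $p/2$ and $p/2$. The space has orthonormal vectors $e_1,e_2,e_3$ and one further vector $e_v$ for each node $v$. Write $a=e_1^\top x$, $b=e_2^\top x$ and $z_v=e_v^\top x$.

We use the following terms.

- A step with letter $0$ is *regular*. Any other step is a *kick*.
- A *run* is a maximal chain of nodes joined by regular steps. Its first node is its *root*. The *index* of a node is its number of steps from that root.
- A kick from a node of index at least 2 is *fresh*. It opens a run of *level* 1, whose *label* is the parent of the node it leaves.
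- A kick from index 0 or 1 keeps the label and raises the level by one.

The initial run has level 0 and no label.

Each node carries a point $x$, a matrix $H$, vectors $u,\tau_+,\tau_-$ and a number $S$. The intended gradient of $f_0$ is $u$, and those of $f_\pm$ are

$$g_\pm=G(b\pm a)e_2\pm Gb\,e_1+\tau_\pm,\qquad\tau_\pm\in\operatorname{span}(e_2,e_3).$$

The children are located at $x-\eta Hu$ and $x-\eta Hg_\pm$. Define the reference gradient

$$u^0=\lambda b\,e_2\quad(\sigma=-1),\qquad u^0=-\lambda(2\sqrt S-b)e_2\quad(\sigma=1).$$

Initially $x=e_2$, $H=I$, $S=1$, $\tau_\pm=0$ and $u=u^0$. At each later node, $H$ is given by (3), using the incoming step $s$ and the following choice of $y$.

**After a regular step** to a node $v$, keep $S$ and $\tau_\pm$. Apply Lemma A.2 to the parent's $u$ and the target

$$m=\frac\nu\ell\big(\operatorname{sgn}(a_{\rm root})e_1+e_v\big)-\sigma\alpha\frac{\nu}{\ell^2}e_2,\qquad\alpha=4-\sigma\operatorname{sgn}(b-\beta)\in\{3,5\}.\tag{10}$$

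The new gradient is $u+y$, so the next regular step is $-\eta m$. At depths 1 and 2 only, use instead the targets $\nu(\ell^{-1/2}e_1-2\sigma\ell^{-1}e_2)$ and $\nu(e_1-8\sigma\ell^{-1}e_2)$, respectively.

**After a kick** into level $j$, proceed as follows.

1. If $\sigma=1$, the kick is fresh, and $\sqrt S<\beta$ before it, multiply $\sqrt S$ by $1+5h/p$. Otherwise keep $S$.
2. Set $u=u^0$, and set the vector $\tau$ of the unused sign to zero.
3. Let $\tau$ be the old vector of the sign used. Choose its new value so that the change $y$ in the corresponding $g_\pm$ has $y_i=-\operatorname{sgn}(\tau_i)\ell_j\|s\|/3$ for $i=2,3$.

Finally, put

$$X^1=a/\beta,\qquad X^2=b/\beta-1,\qquad X^3=\mathbf 1_{\{\sigma=1\}}(\sqrt S/\beta-1).$$

A node is *admissible* if there is no kick among its first four letters, and it and all its ancestors have index at most $\ell^2\Gamma$, level at most $J$, and $\max_i|X^i|\le\ell^{-1/4}$. We continue the construction only at admissible nodes. There, $u^0=-\sigma(1+o(1))\nu e_2$. Over $J+1$ consecutive runs, the scales change by a factor $1+o(1)$.

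Lemma A.3 shows that the construction is well defined. Let $\Pi$ be the projection onto $\operatorname{span}(e_2,e_3)$.

**Lemma A.3 (Geometry).** *The following statements hold on admissible nodes.*

*(a) Lemma A.2 applies after every regular step, with $\|y\|=O(\ell)\|s\|$ and $-1<s^\top u/q<0$. Each run has total length $O(K/\ell)$. Moreover, $u=u^0+O(K)$ and $\tau_\pm=O(\ell K)$.*

*(b) At depth at least 4, $n=(\pm e_1\pm e_v)/\sqrt2+O(1/\ell)$. Here $v$ is the parent if the index is at least 2, and the label otherwise. The two kicks move $z_v$ in opposite directions. At level $j$, with $\alpha$ taken at the parent, the following estimates hold.*

| Index | Bound on $\lVert\Pi n\rVert$ | $\lVert t\rVert^2$ | Size of a kick along $e_v$ |
|---|---|---|---|
| $0$ | $8/\ell_{j-1}$ | $(2\pm0.02)\ell_j^2$ | $(1\pm0.03)10^{-8j}K$ |
| $1$ | $1.1/\ell_j$ | $(1\pm0.04)\ell_j^2$ | $(0.5\pm0.03)10^{-8j}K$ |
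| $\ge2$ | $3.6/\ell$ | $(2+o(1))\ell^2/\alpha^2$ | $(1+o(1))K/\alpha^2$ |

*Proof.* We use induction on the depth.

*Regular steps.* For the target (10), the bound $u=u^0+O(K)$ gives $u^\top m=(\alpha+o(1))\nu^2/\ell^2$. Also $\|m\|^2=(2+o(1))\nu^2/\ell^2$, and $-s^\top u=\eta u^\top Hu=O(\eta\nu^2)$ at the parent. Hence

$$1-o(1)\le q\ell^2/\nu^2\le5+o(1),\qquad\|w\|=(1+o(1))\nu,\qquad\|Pw\|=(1+o(1))\nu.$$

If the incoming step also came from (10), then $|n^\top u|=(\alpha+o(1))\nu/(\sqrt2\ell)$, with the parent's $\alpha$. Lemma A.2 applies and gives the estimates of $n$ and $t$ in the last row.

If the incoming step left a root of level $j\ge1$, then (11) below, applied at that root, gives $|n^\top u|=(1\pm0.01)\nu/\ell_j$. Lemma A.2 applies again and gives the estimate of $t$ in the middle row. In both cases, $\|y\|/\|s\|=|n^\top u|\,\|w\|/q=O(\ell)$ and $|s^\top u/q|=O(\eta\ell^2)$.

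At depths 1 and 2, the pair $(q,(n^\top u)^2)/\nu^2$ is asymptotic to $(1/\ell,1)$ and $(4/\ell,4/\ell)$, respectively. At depth 3, $(n^\top u)^2=(64+o(1))\nu^2/\ell^2$. Thus (a) holds for these steps as well.

The first three steps of a run have length at most $\eta\ell\nu$, and the others at most $2\eta\nu/\ell$. The total is $O(\eta\ell\Gamma\nu)=O(K/\ell)$. Summing the bounds on $y$ gives $u-u^0=O(K)$.

*Kicks.* We have $g_\pm=\Gamma\nu(e_2\pm e_1+o(1))$. The numbers $n^\top g_\pm$ therefore have opposite signs and modulus $(1+o(1))\Gamma\nu/\sqrt2$.

By (5), $Hg_\pm$ has component $(1+o(1))\|t\|^2n^\top g_\pm$ along $n$. Its orthogonal part has norm $(1+o(1))\|t\||n^\top g_\pm|$. The displacement along $e_v$ thus has modulus $(1+o(1))K\|t\|^2/(2\ell^2)$, which gives the last column. In particular, $\|s\|=\Theta(K)$ and $\|s\|\le K$.

Up to sign, the new direction is within $(1+o(1))/\|t\|$ of $n$. Adding this to the bounds in the table gives $\|\Pi n\|\le8/\ell_{j-1}$ at a new root of level $j$.

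*The new root.* The part of $g_\pm$ other than $\tau_\pm$ changes by at most $G\|s\|\le\ell_j\|s\|/9$ in coordinates 2 and 3. Hence

$$|\tau_i^{\rm new}|\le\max\{|\tau_i|-\tfrac29\ell_j\|s\|,\ \tfrac49\ell_j\|s\|\}.$$

Since $\|s\|=\Theta(K)$, the bound $|\tau_i|\le\ell K$ at roots is preserved.

Next, $|y_1|=G|s_2|\le10^{-4}\|s\|$ and $\|\Pi n\|\le8\cdot10^{-4}/\ell_j$. Thus $|s^\top y|\le10^{-3}\|s\|^2$. Damping is active, $\gamma=1/4$, and

$$t=4\theta Py/\|s\|=(1\pm0.002)\ell_j(\pm e_2\pm e_3)+O(1).$$

This completes the first row. Since $u\parallel e_2$ at a root, (5) and (6) give

$$\|Vu\|=(1\pm0.002)\|u\|,\quad u^\top Hu=(1\pm0.003)\|u\|^2,\quad\|Hu\|=(1\pm0.005)\ell_j\|u\|.\tag{11}$$

The next regular direction is therefore within $1.01/\ell_j$ of $\pm n$, which completes the middle row. At most $2J$ direction changes of size $O(1/\ell)$ accumulate under one label. This proves the formula for $n$ in (b). □

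Lemma A.4 shows that the nodes are far enough apart to carry the prescribed gradients. Write $K_v$ for the value of $K$ at $v$.

**Lemma A.4 (Separation).** *Consider admissible nodes.*

*(a) If label $v$ occurs on the path to a node, then $|z_v|\ge K_v/30$ there. Otherwise $|z_v|\le K_v/100$.*

*(b) Nodes in different runs, with scales $K$ and $K'$, are at distance $\Omega(\max\{K,K'\})$.*

*(c) The distance between two nodes of one run is at least one eighth of the path length between them.*

*Proof.* (a) Only descendants of $v$ can have $z_v\ne0$. The regular step from $v$ contributes $O(K_v/\ell)$. By the table, the kicks into runs with label $v$ and the steps within those runs contribute more than $K_v/26$ in modulus, if they occur. It remains to bound all other contributions by $O(K_v/\ell)$.

Along a path, group the runs by label, including their incoming kicks. Consider a group whose label is not $v$. Apart from the regular step from $v$, only its kicks and root steps can move $z_v$, and there are at most $2J$ of them. By Lemma A.3(b), they contribute $O(K/\ell)$. This handles the group containing $v$.

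For a later group with label other than $v$, let $\zeta=|e_v^\top n|=O(1/\ell)$ at its first root. At a root, $u,y,g_\pm$ lie in $\operatorname{span}(e_1,e_2,e_3)$. So $e_v^\top t=O(\zeta)$, and by (5) every outgoing step has $|e_v^\top s|=O(\zeta\|s\|)$.

At index 1, Lemma A.2 has $e_v^\top w=O(\zeta\nu/\ell)$. At later indices, $e_v^\top n=0$ and $e_v^\top w=e_v^\top u$, and this quantity does not grow in modulus because $-1<s^\top u/q<0$. Thus $e_v^\top t=O(\zeta)$ throughout the run. A kick from index 1 again has $|e_v^\top s|=O(\zeta\|s\|)$, so the estimates persist through the at most $J$ runs of the group.

The fresh kick ending the group has $e_v^\top Hg_\pm=-(n^\top g_\pm)e_v^\top t$. The next group therefore starts with a value $O(\zeta/\ell^2)$. Since $K$ changes by a factor $1+o(1)$ per group, the contributions sum geometrically to $O(K_v/\ell)$.

(b) If $K/K'\notin[1/2,2]$, the coordinate $b$ separates the nodes. Assume otherwise. If their labels differ, one of the labels is absent from the path to the other node, and (a) applies.

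Suppose both have label $v$. If their fresh kicks have opposite signs, $z_v$ separates them by $\Omega(K)$. Otherwise, let $j$ be the level of their last common run. In units of $10^{-8j}K$, their offsets from this run along $e_v$ lie within $0.04$ of two distinct elements of $\{0,\pm0.5,\pm1\}$. The gap is again $\Omega(K)$.

(c) After the first step of a run, every step advances in the same $e_1$ direction by at least half its length. This settles pairs that do not include the root.

For a pair including the root, let $s$ be the first step and $\Sigma$ the remaining path length. If the run has label $v$, the coordinates $z_v$ and $a$ give distance at least $\max\{\|s\|/2,\Sigma/2-\|s\|\}$. In the initial run $s\parallel e_2$, and the distance is at least $\max\{\Sigma/2,\|s\|-\Sigma\}$. Both bounds are at least $(\|s\|+\Sigma)/8$. □

Lemma A.5 shows that a random trajectory rarely leaves the admissible tree.

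**Lemma A.5 (Survival).** *A random word of length $k$ is admissible with probability at least $0.9e^{-hk}$.*

*Proof.* At depth at least 4, Lemma A.3 gives $\|H\|=O(\ell^2)$, $\|He_2\|=O(\ell)$, and

$$g_++g_-=-(2\sigma+o(1))\Gamma u+O(\Gamma K),$$

where the $o(1)$ term is a scalar. By (9), the conditional mean step equals $1\pm\epsilon_0$ times the regular step, plus an error. This error is $O(h\beta)$ in coordinate 1 and $O(h\beta/\ell)$ in coordinate 2.

Suppose $|X^i|\ge\ell^{-1/3}$. For $i=1$, this implies $\operatorname{sgn}(a_{\rm root})=\operatorname{sgn}X^1$. Using (10), (11) and the rule for $S$, we obtain

$$\operatorname{sgn}(X^i)\,\mathbb E[\Delta X^i\mid\text{node}]\le\omega_i\big(-0.9h+2h\ell^2\mathbf 1_{\{\text{index}\le1\}}\big),\tag{12}$$

where $\omega_1=\ell$ and $\omega_2=\omega_3=1$. Every increment $\Delta X^i$ is $O(\ell^{-4})$.

Starting at depth 4, divide time into blocks of $\lceil1/h\rceil=O(\ell^{N'+2})$ steps. Call an admissible node *good* if its index, its level and all $|X^i|$ are at most half their allowed bounds. The node at depth 4 is good with probability $(1-p)^4$. We show that, with probability $1-o(1)$, a block starting at a good node stays admissible and ends at a good node.

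*Index and level.* The probability of $\ell^2\Gamma/2$ consecutive regular steps in the block is $O(h^{-1}e^{-p\ell^2\Gamma/2})=o(1)$. The probability of $J/2$ kicks within some $J$ consecutive steps is $O(h^{-1}\ell^{-J})=o(1)$. The block is much longer than $J\ell^2\Gamma$. Outside these two events, the index and level therefore meet the required bounds.

*The variables $X^i$.* Stop at the first inadmissible node. Consider the martingale parts of $X^1,X^2,X^3$, and $h\ell^3$ times the centered number of kicks. Their conditional variances per step are

$$O(pK^2/\beta^2),\quad O(pK^2/\beta^2),\quad O(h^2/p),\quad O(h^2\ell^6p).$$

Each is $O(h/\ell)$ by (9) and $\eta\le1/(R\ell^7)$. By Doob's inequality, all four martingales stay within $\ell^{-1/3}$ of their starting values with probability $1-O(\ell^{-1/3})$.

Each kick produces at most two nodes of index at most 1, and $p\ell^2\le\epsilon_0$. Sum (12) over any stretch of $k'$ steps on which $|X^i|\ge\ell^{-1/3}$. On the event just described, $|X^i|$ changes by at most $-hk'/2+O(\ell^{-1/3})$ over the stretch. It follows that $|X^i|\le\frac12\ell^{-1/4}+O(\ell^{-1/3})$ throughout the block. No such stretch can fill the block, so $|X^i|=O(\ell^{-1/3})$ at its end.

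Multiplying over blocks gives probability at least $(1-o(1))^{2+hk}\ge0.9e^{-hk}$. □

### A.3 Realization by a finite sum

We use the dimension-free Whitney extension theorem (Wells, 1973; Le Gruyer, 2009; see Azagra et al., 2017, Section 1).

**Theorem A.1 (Extension).** *Let values $\phi(x)$ and vectors $\tau(x)$ be given on $E\subset\mathbb R^d$. Suppose that, for all $x,x'\in E$,*

$$\|\tau(x')-\tau(x)\|\le\Lambda\|x'-x\|,\qquad|\phi(x')-\phi(x)-\tau(x)^\top(x'-x)|\le\Lambda\|x'-x\|^2.$$

*Then $\phi$ extends to a $5\Lambda$-smooth function on $\mathbb R^d$ whose gradient equals $\tau$ on $E$.*

*Proof of Proposition A.1.* Keep the admissible nodes of depth at most $T$ and their coordinates.

*Step 1: the base of the common loss.* For $\sigma=-1$, let $\Phi_0=\lambda b^2/2$.

For $\sigma=1$, fix a smooth $\omega:\mathbb R\to[0,1]$ that vanishes on $[-1/100,1/100]$ and equals 1 outside $(-1/30,1/30)$. Let $\Delta_v\ge0$ be the increase of $S$ at a fresh kick with label $v$. It is the same for both signs. Define

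$$S(z)=1+\sum_v\Delta_v\,\omega(z_v/K_v).$$

By Lemma A.4(a), this function has the prescribed value and zero gradient at every node. Its Hessian is diagonal, with entries $O(\beta^2h/(pK^2))=O(\ell/\lambda)$. Here we used $\eta=1/(R\ell^7)$. Since $S>0$, it follows that $\|\nabla S\|^2=O(\ell/\lambda)S$.

Fix a smooth diffeomorphism $\psi$ of the plane that rotates each circle centered at $(0,1)$. Let the rotation be a half-turn for radii at most $1/4$ and the identity for radii at least $1/2$. Put $U=\psi_2^2/2$ and

$$\Phi_0=\lambda S\,U(a/\sqrt S,b/\sqrt S).$$

The function $U-b^2/2$ is smooth and compactly supported. The chain rule therefore gives

$$\|\nabla^2\Phi_0\|=O(\lambda)\big(1+\|\nabla S\|^2/S+\|\nabla^2S\|\big)=O(\ell).$$

Near every node, $\Phi_0=\lambda(2\sqrt S-b)^2/2$.

For both values of $\sigma$, we thus have $\nabla\Phi_0=u^0$ at the nodes. On the disc of radius $1/2$, we have $\psi_2\ge1/2$ and $\nabla\psi_2\ne0$. Hence, on the whole space and with absolute constants,

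$$\Phi_0=\Theta(\lambda b^2),\qquad\|\nabla\Phi_0\|=\Omega(\lambda|b|).\tag{13}$$

*Step 2: the bases of the rare losses.* Fix a smooth, compactly supported $\chi$ that is the identity on $[-1/8,1/8]$ and satisfies $|\chi|\le1/4$. Let

$$\Phi_\pm=Gb^2\big(\tfrac12\pm\chi(a/b)\big),$$

with value zero at $b=0$. These functions are homogeneous of degree two in $(a,b)$ and smooth away from $(a,b)=0$, so they are $O(\ell)$-smooth. With absolute constants, $\Phi_\pm=\Theta(Gb^2)$ and $\|\nabla\Phi_\pm\|=O(G|b|)$. At the nodes, $\nabla\Phi_\pm=g_\pm-\tau_\pm$.

*Step 3: corrections.* For a function $\phi_0$, prescribe the gradient $u-u^0$ at each node. Prescribe the value zero at roots, and the increment $(u-u^0)^\top s$ along each regular step, with $u-u^0$ taken at the start of the step.

For $\phi_\pm$, prescribe the gradient $\tau_\pm$ and the value $\tau_\pm^\top(x-x_{\rm root})$. For all three functions, prescribe zero value and gradient outside the union of the open balls of radius $K_v$ around the nodes $v$.

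By Lemma A.3(a), all prescribed gradients are $O(\ell K)$ and all values are $O(\ell K^2)$. The conditions of Theorem A.1 thus hold with $\Lambda=O(\ell)$ between a node and an exterior point. By Lemma A.4(b), they also hold between different runs.

Within a run, the data for $\phi_\pm$ are affine. For $\phi_0$, summation along a path of length $\Sigma$ bounds the two differences in Theorem A.1 by $O(\ell\Sigma)$ and $O(\ell\Sigma^2)$. Lemma A.4(c) turns these into the required bounds.

We obtain $O(\ell)$-smooth extensions supported in the closures of the balls. Since $K\le\nu\ell^{-4}$, their values are $o(\lambda b^2)$ and their gradients are $o(\lambda|b|)$, uniformly.

*Step 4: the assumptions.* Define

$$f_0=\Phi_0+\phi_0,\qquad f_\pm=\Phi_\pm+\phi_\pm,\qquad F=\frac{(M-2)f_0+f_++f_-}{M}.$$

The components are nonnegative and $O(\ell)$-smooth, and they vanish on $\{b=0\}$. By (13), $\|\nabla f_\pm\|\le C_2\Gamma\|\nabla f_0\|$ for an absolute constant $C_2$. For small $\epsilon_0$, (9) gives

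$$\|\nabla F\|\ge0.9\|\nabla f_0\|,\qquad\frac1M\sum_i\|\nabla f_i\|^2\le(1+R/10)\|\nabla f_0\|^2.$$

Strong growth follows with constant $\max\{2,R\}$. Also $F=O(\lambda b^2)$ and $\|\nabla F\|=\Omega(\lambda|b|)$ with absolute constants. Thus $F$ is PŁ with constant $\lambda/C_0$ for an absolute $C_0$, and this fixes $C_0$.

*Step 5: the trajectory.* For large $\ell_0$, Lemma A.1 applies because $\eta\le\ell^{-7}$. By induction, SMBFGS started at $e_2$ follows the tree for as long as its word is admissible. At an admissible node of depth $T$,

$$F(x_T)=(1+o(1))e^{8\sigma hT}F(x_0).$$

Since $F\ge0$, Lemma A.5 gives $\mathbb EF(x_T)\ge\frac12e^{(8\sigma-1)hT}F(x_0)$. Both claims follow. □

### A.4 Proof of the lower bound

Proposition A.2 covers caps that are bounded away from zero.

**Proposition A.2 (Large caps).** *For each $\eta_0>0$ there is $L_0$ with the following property. For every $\eta\ge\eta_0$, some problem in $\mathcal P(L_0,1,2)$ satisfies $\mathbb EF(x_k)\ge\frac12(3/2)^kF(x_0)>0$ for all $k$ and all $c,c_p,\delta,\xi$.*

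*Proof.* On $\mathbb R$, let $f_1(x)=x^2\exp(\varphi(\log_9|x|))$ and $f_1(0)=0$. Choose a smooth 1-periodic $\varphi$ by Hermite interpolation so that

$$f_1(1)=1+4/\eta_0,\quad f_1'(1)=-2/\eta,\quad f_1(3)=1,\quad f_1'(3)=2-2/\eta.$$

The interpolation data are bounded uniformly in $\eta\ge\eta_0$. Thus $f_1$ is $A$-smooth for some $A=A(\eta_0)\ge1$.

Let $f_2(x)=9f_1(x/3)$ and $f_3=\dots=f_6=10Ax^2$. Then

$$\tfrac{40}6Ax^2\le F\le\tfrac{41}6Ax^2,\qquad|F'|\ge13A|x|,\qquad\tfrac16\sum_i|f_i'|^2\le267A^2x^2.$$

The problem therefore lies in $\mathcal P(20A,1,2)$.

Start at $x_0=1$ and suppose that $f_1$ is sampled. The Polyak candidate is at least $\eta$, so the first trial point is 3. It satisfies (4). Since $y=s=2$, the next matrix is again $H=1$. By scaling, the sample sequence $f_1,f_2,f_1,\dots$ gives $x_k=3^k$. This sequence has probability $6^{-k}$, which proves the claim. □

*Proof of Theorem 4.2.* Take $\ell_0$ and $C_1$ from Proposition A.1 with $N'=2N+11$. Put

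$$\ell_*=L/C_1,\qquad R_*=\min\{\rho,\ell_*/\mu,\mu^{-2}\},\qquad\eta_*=\frac1{R_*\ell_*^7}\le\frac{C_1^8}{rL^7}.$$

For large $L$, every $\eta\ge\eta_*/L^2$ satisfies $\eta\mu\ge L^{-2N-10}\ge\ell_*^{-N'}$. We distinguish five ranges.

1. If $\eta<\eta_*/L^2$, take $F(x)=\mu x^2/2$ on $\mathbb R$. Here $H_k\le4$, so $W_k\ge(1-4\eta\mu)^{2k}$.
2. If $\eta_*/L^2\le\eta\le\eta_*$, use the first claim of Proposition A.1 with $\ell=\ell_*$ and $R=R_*$.
3. If $\eta_*\le\eta\le\ell_*^{-7}$, use its second claim with $\ell=\ell_*$ and $R=1/(\eta\ell_*^7)$.
4. If $\ell_*^{-7}\le\eta\le\ell_0^{-7}$, use its second claim with $\ell=\eta^{-1/7}$, $R=1$ and PŁ constant 1.
5. If $\eta\ge\ell_0^{-7}$, use Proposition A.2.

For large $L$, all these instances lie in $\mathcal P(L,\mu,\rho)$. The first two ranges give the bound in part 1 of the theorem. In the last three, $W_k\ge\frac12\vartheta^k$ for some $\vartheta>1$, which gives both parts. □
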